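# The Inference Degrees of Consistent Partial Identification and of Learning in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when one oracle is at least as useful for learning as another. Write $A\sqsubseteq B$ if $B$ enumerates an infinite set of binary strings such that every r.e. set containing infinitely many of them contains a prefix of $A$. It is shown, for arbitrary oracles, that every class of recursive functions learnable in the limit with $A$ is learnable in the limit with $B$ iff $B$ is high or $A\sqsubseteq B$. The same condition describes consistent learning and consistent partial identification from data in arbitrary order. Without the exception for high oracles, it describes the learning of languages from text. In each of these degree structures every finite distributive lattice is an initial segment, so there are minimal degrees and the first-order theory is undecidable. The degrees of consistent learners which must be defined on all inputs are characterized as well. On oracles which are neither high nor of PA degree, they coincide with the Turing degrees. Furthermore, an oracle suffices to make all consistent learners total iff it is high or of PA degree. This answers two questions of Jain and Stephan.

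## 1 Introduction

In Gold's model [10], a learner reads the graph of an unknown recursive function and keeps proposing programs for it. It succeeds if its proposals settle on one correct program. This is **Ex**-learning. Behaviourally correct learning, **Bc**, only asks that almost all proposals be correct [3]. Partial learning asks that exactly one program be proposed infinitely often and that this program be correct [22]. Independently of these requirements, one may ask for consistency, meaning that no proposal fails on the data which led to it [2].

Gasarch and Pleszkoch [9] used such criteria to compare oracles. Let $\mathbf I[A]$ denote the collection of classes learnable under criterion $\mathbf I$ with oracle $A$. The inclusions $\mathbf I[A]\subseteq\mathbf I[B]$ induce the *inference degrees* of $\mathbf I$, and the basic problem is to say when they hold.

For **Ex**, the two extreme degrees have long been known. An oracle learns all recursive functions iff it is high (Adleman and Blum [1]). It gives no additional power iff it is recursive in a 1-generic set below the halting problem (Slaman and Solovay [23]; see also [7]). The closest earlier work is that of Kummer and Stephan [17]. They proved that on non-high r.e. oracles the order is Turing reducibility, and they obtained further results for other oracles and criteria. To our knowledge, no characterization for arbitrary pairs of oracles has been given.

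Jain and Stephan [12] raised the same problem for consistent partial identification; related criteria were later studied in [8]. For data in arbitrary order, they showed that the high oracles form the greatest degree. They did not determine the remaining degrees of class-consistent learners. They also asked whether weak oracles can compensate for the requirement that a learner be total. The present paper solves these problems and the problem for **Ex** by a common method.

Section 2 collects notation and background. Section 3 introduces the relation $\sqsubseteq$, which makes no reference to learning, and evaluates it for several kinds of oracles.

Section 4 contains the main result, Theorem 6. For all $A$ and $B$,
$$\mathbf{Ex}[A]\subseteq\mathbf{Ex}[B]\iff B\text{ is high or }A\sqsubseteq B.$$
For languages, $\mathbf{TxtEx}[A]\subseteq\mathbf{TxtEx}[B]$ iff $A\sqsubseteq B$. Theorem 7 gives a partial counterpart for **Bc**.

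Section 5 shows that consistent learning and consistent partial identification from arbitrary texts have exactly the inference degrees of **Ex** (Theorem 11). Section 6 treats total consistent learners. Theorem 13 and Corollary 14 answer the two questions which follow Theorem 19 in [12], and Theorem 15 describes the degrees.

Section 7 applies the characterization to the structure of the degrees. The jump maps certain initial segments isomorphically onto intervals of the Turing degrees (Theorem 16). This yields all finite distributive lattices as initial segments, and hence undecidability (Corollary 18).

## 2 Preliminaries

We follow [21] for recursion theory and [12] for learning. Let $\varphi$ be an acceptable programming system with step-counting measure $\Phi$, let $W_e$ be the domain of $\varphi_e$, and let $K=\{e:\varphi_e(e)\downarrow\}$. The class of total recursive functions is $\mathcal R$. Functions are identified with their graphs, and finite objects with their codes. The part of a set $V$ enumerated within $s$ steps is $V^s$.

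*Strings* are binary, and $A|n$ is the prefix of $A$ of length $n$. A set of strings is *$A$-free* if it contains no prefix of $A$. Thus $A$ is 1-generic iff for every $A$-free r.e. set $W$, some prefix of $A$ has no extension in $W$.

A *text* for a set lists exactly its elements, with repetitions and pauses allowed. The first $n$ entries of a text $T$ form $T[n]$. We write $f[n]$ for $(0,f(0)),\dots,(n-1,f(n-1))$, and denote concatenation by juxtaposition. The *0-extension* of finite data has value 0 at all unseen arguments. It is given a canonical index depending only on the resulting function. For a finite set $E$, the program $amal(E)$ runs all programs in $E$ in parallel and returns the first value found.

**Definition 1** [2, 3, 10, 12, 22] Let $M$ be a learner and $\mathcal C\subseteq\mathcal R$. Each condition below is required for every text of every $f\in\mathcal C$.

- **Ex**: the conjectures of $M$ converge to an index of $f$.
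- **Bc**: almost all conjectures are indices of $f$.
- **Part**: exactly one index is conjectured infinitely often, and it is an index of $f$.
- *Consistency*: on each initial segment, $M$ outputs an index of a function extending the data seen.

$\mathbf{Cons}^{arb}$ is **Ex** with consistency, and $\mathbf{ConsPart}^{arb}$ is **Part** with consistency. For $\mathbf{RCons}^{arb}$ and $\mathbf{RConsPart}^{arb}$, the learner must in addition be total. **TxtEx** is the analogue of **Ex** for r.e. sets and r.e. indices. For each criterion $\mathbf I$, the collection $\mathbf I[A]$ consists of the classes having a partial $A$-recursive $\mathbf I$-learner.

Learners for **Ex**, **Bc** and **TxtEx** can be taken to be total. A set is *DNR* if it computes a function $d$ with $d(i)\ne\varphi_i(i)$ for all $i\in K$. We use the following known facts.

- $B$ is *high*, that is $K'\le_T B'$, iff some $B$-recursive function dominates every recursive function [19]. If $B$ is high, then $\mathcal R\in\mathbf{RCons}^{arb}[B]$ [12, Theorem 8 and Corollary 9]. A high oracle therefore learns $\mathcal R$ under all the above criteria for functions.
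- $B$ has *PA degree* iff every $\{0,1\}$-valued partial recursive function has a total $\{0,1\}$-valued $B$-recursive extension. Equivalently, $B$ is DNR via a function of bounded range [14]. Some PA degrees are hyperimmune-free [15].
- If $B$ is neither high nor DNR, then every uniformly $B$-r.e. sequence of dense open subsets of Cantor space has a recursive set in its intersection. This combines a theorem of Rupprecht [5, Theorem 4.2] with [16, Theorem 5.1].
- If $M$ **Ex**-learns or **TxtEx**-learns $L$, then there is a *locking sequence* $\sigma$ of data from $L$. This means that $M(\sigma)$ is correct and $M(\sigma\tau)=M(\sigma)$ for all sequences $\tau$ of data from $L$ [4].

**Lemma 2** *Suppose that $B$ is not high, $W$ is r.e., and $H_0,H_1,\dots$ are uniformly $B$-r.e. sets, each having infinite intersection with $W$. Then some recursive subset of $W$ has infinite intersection with every $H_c$.*

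**Proof.** Let $g(n)$ be the least $s$ such that, for each $c\le n$, the set $H_c^s\cap W^s$ has an element $\ge n$. Since $g\le_T B$, there is an increasing recursive $r$ with $r(n)\ge g(n)$ infinitely often. The set $\{x:x\in W^{r(x)}\}$ is as required. □

## 3 Approximating One Oracle from Another

**Definition 3** $A\sqsubseteq B$ iff there is an infinite $B$-r.e. set $H$ of strings which has finite intersection with every $A$-free r.e. set.

The $A$-free sets in this definition are enumerated without any oracle. For recursive $B$, the notion is a form of the approximations to 1-generic sets used by Haught [11], which also lie behind the study of the trivial inference degree [17, 23].

Let $\alpha_0,\alpha_1,\dots$ enumerate a witness $H$ without repetition. For each $m$, the strings incompatible with $A|m$ form an $A$-free recursive set. Hence almost all $\alpha_s$ extend $A|m$, so the $\alpha_s$ converge to $A$.

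**Theorem 4** *The following conditions are equivalent.*

**(a)** *$A\sqsubseteq B$.*

**(b)** *Every $A$-r.e. set $U$ has a $B$-r.e. superset $V$ such that every r.e. set disjoint from $U$ has finite intersection with $V$. Such a $V$ is called an* envelope *of $U$.*

**(c)** *There are uniformly $B$-r.e. sets $R_0,R_1,\dots$ of strings, each containing almost all prefixes of $A$, such that every $A$-free r.e. set is disjoint from some $R_k$.*

**Proof.** (a) ⇒ (b). Take $\alpha_0,\alpha_1,\dots$ as above, and fix a machine enumerating $U$ with oracle $A$. Let $U(\alpha)$ be what this machine enumerates within $|\alpha|$ steps using only the oracle bits in $\alpha$. Put
$$V=\{x:(\exists s\ge x)\,[x\in U(\alpha_s)]\}.$$
Convergence gives $U\subseteq V$. Let $S$ be r.e. and disjoint from $U$. Then $\{\alpha:U(\alpha)\cap S\ne\emptyset\}$ is r.e. and $A$-free, so for some $k$ it contains no $\alpha_s$ with $s\ge k$. All elements of $V\cap S$ are therefore below $k$.

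(b) ⇒ (c). Take an envelope of the set of prefixes of $A$, and let $R_k$ consist of its strings of length at least $k$.

(c) ⇒ (a). For each $n$, put into $H$ the first string of length at least $n$ found in $R_0\cap\dots\cap R_n$. □

The next result locates $\sqsubseteq$ between two familiar relations and shows that both bounds are attained. The statements about jumps, r.e. sets and generic sets are included for comparison with [7, 17], and no priority is claimed for their learning-theoretic consequences.

A set $A$ is *recursively traceable* if for each function $u\le_T A$ there are finite sets $F_n$, given recursively by canonical indices, with $|F_n|\le n+1$ and $u(n)\in F_n$. There are continuum many such sets [24].

**Theorem 5** **(a)** *$A\le_T B$ implies $A\sqsubseteq B$, which implies $A'\le_T B'$.*

**(b)** *If $A$ is r.e., then $A\sqsubseteq B$ iff $A\le_T B$.*

**(c)** *If $A$ is 1-generic, then $A\sqsubseteq B$ iff $A\le_T B'$.*

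**(d)** *If $A$ is recursively traceable and $B$ is not high, then $A\sqsubseteq B$ iff $A\le_T B$.*

**Proof.** (a) If $A\le_T B$, take the prefixes of $A$ for $H$. If $A\sqsubseteq B$, convergence gives $A\le_T B'$, so $A'$ is $B'$-r.e. Let $V$ be an envelope of $A'\times\mathbb N$. Then $x\notin A'$ iff $(x,n)\notin V$ for some $n$. So the complement of $A'$ is also $B'$-r.e.

(b) An envelope of $\overline A$ meets $A$ in a finite set. Hence $\overline A$ is $B$-r.e.

(c) If $A\le_T B'$, there is a $B$-recursive sequence of strings converging to $A$. By 1-genericity, its range witnesses $A\sqsubseteq B$. The converse follows from (a).

(d) Suppose that $H$ witnesses $A\sqsubseteq B$ and that $A\not\le_T B$. Then infinitely many members of $H$ are not prefixes of $A$. As they converge to $A$, they include an infinite antichain. So there is $g\le_T B$ such that $H$ contains $n+2$ pairwise incompatible strings with lengths between $n$ and $g(n)$.

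Choose a recursive $r$ with $r(n)\ge g(n)$ infinitely often, and let $F_n$ trace $A|r(n)$. Let $W$ contain each $\alpha$ such that, for some $n$, we have $|\alpha|\le r(n)$ and no member of $F_n$ extends $\alpha$. This set is r.e. and $A$-free. Whenever $r(n)\ge g(n)$, it contains one of the $n+2$ strings. Thus $W\cap H$ is infinite, a contradiction. □

## 4 Learning in the Limit

The difficulty in proving necessity is that a function which defeats a $B$-recursive learner must itself be recursive. Its construction cannot follow the learner. We therefore let the learner select strings which affect it after *every* history of a prescribed form. The target function then displays all strings of a given length from an $A$-free set at once, without knowing which string was selected.

The following coding is used here and in Section 5. Identify the positive integers with the pairs $\langle v,D\rangle$, where $v\in\mathbb N$ and $D$ is a finite set of strings. Call $\langle v,D\rangle$ *marked* if $D$ contains a prefix of $A$. For $n\ge1$ and $|\alpha|=n$, put
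$$\mathrm{Val}(n)=\{\langle v,D\rangle:v\le n,\ D\subseteq\{0,1\}^n\},\qquad \mathrm{Val}(\alpha)=\{\langle v,D\rangle\in\mathrm{Val}(n):\alpha\in D\}.$$

Given an $A$-free recursive set $Z$ and a recursive function $r$, let
$$y_{Z,r}(n)=\langle v,\,Z\cap\{0,1\}^n\rangle.$$
Here $v\le n$ is least such that this value differs from $\varphi_h(n)$ for all $h<n$ with $\Phi_h(n)\le r(n)$. The function $y_{Z,r}$ is recursive, and its values are positive and unmarked. Moreover, $y_{Z,r}(n)\in\mathrm{Val}(\alpha)$ for every $\alpha\in Z$ of length $n$, and
$$h<n\ \text{ and }\ \varphi_h(n)=y_{Z,r}(n)\quad\Longrightarrow\quad\Phi_h(n)>r(n).\tag{1}$$

**Theorem 6** *Let $A$ and $B$ be arbitrary oracles.*

**(a)** *$\mathbf{Ex}[A]\subseteq\mathbf{Ex}[B]$ iff $B$ is high or $A\sqsubseteq B$.*

**(b)** *$\mathbf{TxtEx}[A]\subseteq\mathbf{TxtEx}[B]$ iff $A\sqsubseteq B$.*

**Proof.** (⇐) The case of high $B$ in (a) is known. So assume $A\sqsubseteq B$, and let $M$ be a total $A$-recursive learner of either kind. Let $V$ be an envelope of
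$$U=\{(\sigma,e,\tau):M(\sigma\tau)\ne e\}.$$
On input $T[n]$, the new learner finds the least triple $(\sigma,e,l)$ such that all data of $\sigma$ occur in $T[n]$ and $(\sigma,e,T[m])\notin V^n$ whenever $l\le m\le n$. It outputs $e$.

Let $T$ be a text for a target $L$ learnt by $M$. Call $(\sigma,e,l)$ *permanent* if the data of $\sigma$ come from $L$ and $(\sigma,e,T[m])\notin V$ for all $m\ge l$. Suppose that $\sigma$ is a locking sequence for $L$ and $e=M(\sigma)$. The triples $(\sigma,e,\tau)$ with $\tau$ consisting of data from $L$ form an r.e. set disjoint from $U$. Only finitely many of them belong to $V$, so $(\sigma,e,l)$ is permanent for large $l$.

The new learner therefore settles on the least permanent triple $(\sigma,e,l)$. Since $U\subseteq V$, the learner $M$ converges to $e$ on the text $\sigma T$. Hence $e$ is correct.

(⇒) for (a). Assume the inclusion and that $B$ is not high. We use a variant of the classes from the non-union theorem [3, 4]. Call $f$ marked if $f(x)$ is marked for some $x\ge1$, and put
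$$\mathcal C_A=\{f\in\mathcal R:f\text{ is unmarked and }\varphi_{f(0)}=f\}\cup\{f:f\text{ is marked and almost everywhere }0\}.$$
An $A$-recursive learner conjectures $f(0)$ until it sees a mark, and uses 0-extensions afterwards. So $\mathcal C_A\in\mathbf{Ex}[A]$, and $\mathcal C_A$ has a total $B$-recursive learner $N$.

*Selecting strings.* For $|\alpha|=n\ge1$, let $\mathcal F_\alpha$ be the finite set of functions $u$ satisfying

- $u(0)\le n$;
- $u(x)\in\mathrm{Val}(x)\cup\{0\}$ for $0<x<n$;
- $u(n)\in\mathrm{Val}(\alpha)$;
- $u(x)=0$ for $x>n$.

Using $B$, search for a string $\alpha_n$ of length $n$ and a number $t_n>n$ such that
$$\varphi_{N(u[t_n])}(n)\downarrow\quad\text{for all }u\in\mathcal F_{\alpha_n}.\tag{2}$$
The search terminates. Indeed $\mathcal F_{A|n}\subseteq\mathcal C_A$, so $A|n$ and any sufficiently large number qualify. Choose a strictly increasing $g\le_T B$ such that $g(n)$ bounds $t_n$ and all running times in (2).

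*Selecting lengths.* There is a recursive sequence $0<s_0<s_1<\cdots$ with $s_{i+1}>g(s_i)$ infinitely often. Otherwise every such sequence would be dominated by $i\mapsto g^{(i)}(i)$, where $g^{(i)}$ is the $i$-fold iterate, and $B$ would be high. Let $S$ be the range of this sequence, and let $r(n)$ be the least element of $S$ above $n$. Then
$$H=\{\alpha_n:n\in S,\ r(n)>g(n)\}$$
is infinite and $B$-r.e. Note that $S$, $r$ and $H$ have been fixed before any $A$-free set is considered.

*Verification.* Suppose that some $A$-free r.e. set meets $H$ infinitely often. By Lemma 2, so does an $A$-free recursive set $Z$. The recursion theorem provides $f$ with $\varphi_{f(0)}=f$ and, for $x\ge1$,
$$f(x)=\begin{cases}y_{Z,r}(x),&\text{if }x\in S;\\0,&\text{otherwise.}\end{cases}\tag{3}$$
This function is unmarked and so belongs to $\mathcal C_A$. Let $h$ be the index of $f$ to which $N(f[m])$ converges.

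Choose $n$ with $\alpha_n\in Z\cap H$ which exceeds $h$, $f(0)$ and the point of convergence. The 0-extension $u$ of $f[n+1]$ belongs to $\mathcal F_{\alpha_n}$. Since $t_n\le g(n)<r(n)$, we have $u[t_n]=f[t_n]$. Thus $N(u[t_n])=h$, and therefore $\Phi_h(n)\le g(n)<r(n)$. This contradicts (1). Hence $H$ witnesses $A\sqsubseteq B$.

(⇒) for (b). Regard each $W_e$ as a set of strings, and languages as subsets of the disjoint union of the numbers and the strings. Consider the class containing $\{e\}\cup W_e$ for each $A$-free $W_e$, together with all finite sets containing a prefix of $A$. An $A$-recursive learner follows the index $e$ until a prefix of $A$ appears, and then conjectures the data seen. Let $N$ be a total $B$-recursive learner for the class, and put
$$R_\sigma=\{\alpha:(\exists m)\,[N(\sigma\alpha^m)\ne N(\sigma)]\},$$
where $\alpha^m$ denotes $m$ repetitions of the datum $\alpha$.

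If a prefix $\alpha$ of $A$ lies outside $R_\sigma$, then $N(\sigma)$ is an index of $\mathrm{content}(\sigma)\cup\{\alpha\}$. This holds for at most one $\alpha$ not occurring in $\sigma$. So $R_\sigma$ contains almost all prefixes of $A$. If $W_e$ is $A$-free and $\sigma$ is a locking sequence for $\{e\}\cup W_e$, then $R_\sigma\cap W_e=\emptyset$. Theorem 4(c) applies. □

Outside the high oracles, function learning and language learning thus have the same degrees. Theorem 5(b) recovers the theorem of Kummer and Stephan on r.e. oracles, and Theorem 5(d) gives the same conclusion for an uncountable family of oracles.

**Theorem 7** *$\mathbf{Ex}[A]\subseteq\mathbf{Ex}[B]$ implies $\mathbf{Bc}[A]\subseteq\mathbf{Bc}[B]$. The converse holds whenever $B$ is not DNR.*

**Proof.** We may assume that $B$ is not high and that functions are presented in canonical order.

Suppose $A\sqsubseteq B$. Given an $A$-recursive **Bc**-learner $M$, let $V$ be an envelope of its graph. On input $f[n]$, collect all $e$ such that $(f[m],e)\in V^n$ for some $m\le n$. Discard those seen within $n$ steps to contradict $f[n]$, and output the amalgamation of the others.

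Let $M$ learn $f$, and call $e$ *bad* if $\varphi_e(x)\downarrow\ne f(x)$ for some $x$. The pairs $(f[m],e)$ with $e$ bad form an r.e. set. It has finite intersection with the graph of $M$, and hence with $V$. So only finitely many bad indices are ever collected, and all are eventually discarded. From some point on, an index of $f$ is always collected. Almost all amalgamations therefore compute $f$.

Conversely, let $B$ not be DNR, and let $N$ be a $B$-recursive **Bc**-learner for $\mathcal C_A$. Select $\alpha_n$ and $t_n>n$ as before, replacing (2) by
$$\varphi_{N(u[t_n])}(t_n)=0\quad\text{for all }u\in\mathcal F_{\alpha_n}.$$
For each $k$, consider the sets in which $n$ and $t_n$ are consecutive elements for some $n>k$. These form dense open classes, uniformly r.e. in $B$. Take a recursive $S$ in all of them, and let $H$ contain the $\alpha_n$ for which $n$ and $t_n$ are consecutive in $S$.

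If $H$ does not witness $A\sqsubseteq B$, obtain $Z$ from Lemma 2 and define $f\in\mathcal C_A$ by (3), with any recursive $r$. For all large $n$ with $\alpha_n\in Z\cap H$, the conjecture $N(f[t_n])$ has value 0 at $t_n$, whereas $f(t_n)>0$. So $N$ errs infinitely often, a contradiction. □

Some restriction on $B$ is necessary, because there is a low $B$ with $\mathcal R\in\mathbf{Bc}[B]$ [7].

## 5 Consistent Partial Learning

A partial learner need not have a locking sequence. The following substitute adapts the construction of a text in the proof of [12, Theorem 8]. Throughout, $w=(\sigma,p,E)$ consists of a finite sequence of data, one further datum and a finite set of indices. We say that $w$ *belongs to* $f$ if $\mathrm{content}(\sigma p)\subseteq f$.

**Lemma 8** *Let $M$ **Part**-identify $f$ from arbitrary texts. Then some $w=(\sigma,p,E)$ belonging to $f$ has the following properties: $\sigma$ contains $(0,f(0))$, all members of $E$ are indices of $f$, and for every $q\in f$ at least one of $M(\sigma q)$ and $M(\sigma qp)$ is in $E$.*

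**Proof.** Put $p_n=(n,f(n))$, $E_n=\{e\le n:\varphi_e=f\}$ and $\sigma_0=p_0$. If $(\sigma_n,p_n,E_n)$ fails, choose a counterexample $q$ and let $\sigma_{n+1}=\sigma_nqp_n$. If this continued forever, it would produce a text for $f$ on which each index of $f$ is output only finitely often. □

A *test* is a partial function which assigns "pass" or "fail" to triples $(w,l,q)$, where $l\in\mathbb N$ and $q$ is a datum. It is *adequate* for $\mathcal C$ if every $f\in\mathcal C$ satisfies two conditions.

- (T1) If $w$ belongs to $f$ and $q\in f$, then the test is defined on $(w,l,q)$, and it passes only if $q\in\varphi_{amal(E)}$.
- (T2) For some $w$ belonging to $f$ and some $l$, the test passes $(w,l,q)$ for all $q\in f$.

**Lemma 9** *If $\mathcal C$ has an adequate partial $B$-recursive test, then $\mathcal C\in\mathbf{Cons}^{arb}[B]$. If the test is total, then $\mathcal C\in\mathbf{RCons}^{arb}[B]$.*

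**Proof.** Use learning by enumeration [10]. On input $\tau$, consider the pairs $(w,l)$ with code at most $|\tau|$ whose data occur in $\tau$. For the least one which passes with every datum of $\tau$, output $amal(E)$. If there is none, output the 0-extension of $\tau$.

By (T1), this learner is defined and consistent on $\mathcal C$. On a text for $f\in\mathcal C$ it settles on the least pair satisfying (T2), whose program computes $f$. The learner is total if the test is. □

For the lower bounds, let $Q$ be an $A$-recursive set of pairs which contains every $(x,0)$ with $x\ge1$ and no pair $(0,y)$. Let $\mathcal D_Q$ consist of the total functions $f$ such that

- $\varphi_{f(0)}(x)=f(x)$ whenever $(x,f(x))\notin Q$, and
- either $f\cap Q=\emptyset$ or $f$ is almost everywhere 0.

Then $\mathcal D_Q\in\mathbf{RCons}^{arb}[A]$. A learner outputs $e$ if its data contain $(0,e)$ and no member of $Q$, and outputs the 0-extension otherwise.

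An *$n$-frame* is a pair $(\sigma,p)$ with code at most $n$ such that $\sigma$ contains a datum $(0,e)$ and every datum $(x,y)$ of $\sigma p$ satisfies $x<n$, $\Phi_e(x)\le n$ and $\varphi_e(x)=y$. The finite list of $n$-frames is computable from $n$. Given a learner $N$ and $q=(n,y)$, let $\mathrm{Out}(n,y)$ be the set of indices $N(\sigma q)$ and $N(\sigma qp)$ obtained from all $n$-frames.

**Lemma 10** *Let $N$ be a $\mathbf{ConsPart}^{arb}$-learner for $\mathcal D_Q$, with any oracle.*

**(a)** *If $(n,y)\in Q$, then all computations defining $\mathrm{Out}(n,y)$ halt, and each returns an index $h$ with $\varphi_h(n)=y$.*

**(b)** *If $f\in\mathcal D_Q$ and $f\cap Q=\emptyset$, then for almost all $n$ the set $\mathrm{Out}(n,f(n))$ contains an index $h<n$ of $f$.*

**Proof.** (a) For each $n$-frame, the 0-extension of its data together with $(n,y)$ belongs to $\mathcal D_Q$. Apply consistency.

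(b) Take $(\sigma,p,E)$ from Lemma 8. As $f=\varphi_{f(0)}$, the pair $(\sigma,p)$ is an $n$-frame for all large $n$. Also $\max(E)<n$ for all large $n$. □

**Theorem 11** *Let $\mathbf I$ be $\mathbf{Cons}^{arb}$ or $\mathbf{ConsPart}^{arb}$. Then $\mathbf I[A]\subseteq\mathbf I[B]$ iff $B$ is high or $A\sqsubseteq B$.*

**Proof.** (⇐) Again only the case $A\sqsubseteq B$ needs proof. An $A$-recursive $\mathbf I$-learner $M$ for $\mathcal C$ is in particular a consistent partial learner. Let $V$ be an envelope of
$$U=\{(w,q):M(\sigma q)\downarrow\notin E\text{ and }M(\sigma qp)\downarrow\notin E\}.$$
To test $(w,l,q)$ with $q=(x,y)$, search for the least $s\ge l$ such that $\Phi_{amal(E)}(x)\le s$ or $(w,q)\in V^s$. Pass iff $amal(E)$ returns $y$ on input $x$ within $s$ steps.

Suppose that $w$ belongs to $f\in\mathcal C$ and $q\in f$. Either $(w,q)\in U\subseteq V$, or $M$ outputs a member of $E$ on data from $f$ containing $q$. In the second case consistency makes $amal(E)$ halt on $x$. So the search terminates, and (T1) holds.

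For $w$ from Lemma 8, the r.e. set $\{w\}\times f$ is disjoint from $U$. Hence $(w,q)\in V$ for only finitely many $q\in f$. Any $l$ above the running times of $amal(E)$ on these data satisfies (T2). Lemma 9 now supplies an $\mathbf I[B]$-learner.

(⇒) Assume the inclusion and that $B$ is not high. Let
$$Q=\{(x,y):x\ge1,\text{ and }y=0\text{ or }y\text{ is marked}\},$$
and let $N$ be an $\mathbf I[B]$-learner for $\mathcal D_Q$.

For each $n\ge1$, search for a string $\alpha_n$ of length $n$ with the following property: for every $y\in\mathrm{Val}(\alpha_n)$, all computations defining $\mathrm{Out}(n,y)$ halt and return programs which halt on $n$. By Lemma 10(a), the string $A|n$ qualifies. Let $g\le_T B$ bound the running times of these programs on $n$. Choose a recursive $r$ with $r(n)>g(n)$ infinitely often, and put $H=\{\alpha_n:r(n)>g(n)\}$.

Suppose that $H$ does not witness $A\sqsubseteq B$. By Lemma 2, an $A$-free recursive set $Z$ meets $H$ infinitely often. The recursion theorem gives $f$ with $\varphi_{f(0)}=f$ and $f(n)=y_{Z,r}(n)$ for all $n\ge1$. Then $f\in\mathcal D_Q$ and $f\cap Q=\emptyset$. For large $n$ with $\alpha_n\in Z\cap H$, Lemma 10(b) yields an index $h<n$ of $f$ with $\Phi_h(n)\le g(n)<r(n)$. This contradicts (1). □

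## 6 Total Learners

A total learner cannot wait for one of two enumerations to produce an answer, and this changes the degrees. For a set $X$, consider the class used in [12, Theorem 11]:
$$\mathcal E_X=\{f\in\mathcal R:f(0)\in X,\ \varphi_{f(1)}=f\}\cup\{f:f(0)\notin X,\ f\text{ is almost everywhere }0\}.$$
The alternative "high or PA" in the next lemma is modelled on Jockusch's theorem on uniform listings which include all recursive sets [13].

**Lemma 12** *If $B$ is neither high nor of PA degree and $\mathcal E_X\in\mathbf{RConsPart}^{arb}[B]$, then $X$ is $B$-r.e.*

**Proof.** Let $N$ be the learner. Call $a$ *ambiguous* if $N$ outputs the same index on two sequences which both contain $(0,a)$ and which assign different values to some argument. The ambiguous numbers form a $B$-r.e. set. By consistency, no $a\notin X$ is ambiguous. Suppose that some $a\in X$ is not ambiguous.

Let $L(c,x)$ contain each $y$ such that $N$ outputs an index below $c$ on some sequence which contains $(0,a)$ and $(x,y)$, has length at most $x$ and mentions only numbers at most $x$. This finite set is computable from $B$, since $N$ is total. Each index contributes at most one value, so $|L(c,x)|\le c$.

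Fix a recursive bijection $(c,i)\mapsto x_{c,i}$ onto the numbers $\ge2$. Let $d_c(i)\le c$ be the least number outside $L(c,x_{c,i})$. Each set
$$H_c=\{i:\varphi_i(i)\downarrow=d_c(i)\}$$
is infinite, for otherwise a finite modification of $d_c$ would show that $B$ has PA degree. By Lemma 2, some recursive $S\subseteq K$ meets every $H_c$ infinitely often.

By the recursion theorem there is $f\in\mathcal E_X$ with $f(0)=a$, with $f(x_{c,i})=\min(\{\varphi_i(i),c\})$ for $i\in S$, and with $f(x_{c,i})=0$ for $i\notin S$. Apply Lemma 8 to $f$ and fix $c>\max(E)$. Then $f(x_{c,i})\in L(c,x_{c,i})$ for almost all $i$. But $f(x_{c,i})=d_c(i)$ for all $i\in S\cap H_c$, a contradiction. □

**Theorem 13** *The following conditions are equivalent.*

- $\mathbf{Cons}^{arb}\subseteq\mathbf{RCons}^{arb}[B]$;
- $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{arb}[B]$;
- *$B$ is high or has PA degree.*

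**Proof.** The first condition implies the second. For the next implication, note that $\mathcal E_{\overline K}\in\mathbf{Cons}^{arb}$. A learner uses 0-extensions until its input $\tau$ contains data $(0,a)$ and $(1,e)$. It then finds the least $s\ge|\tau|$ such that $a\in K^s$ or $e$ reproduces all data of $\tau$ within $s$ steps. It outputs the 0-extension if $a\in K^s$, and $e$ otherwise. If the second condition held and the third failed, Lemma 12 would give $K\le_T B$. Then $B$ would be high, a contradiction.

Finally, assume the third condition. High oracles satisfy the first, so let $B$ have PA degree. The proof of Theorem 11, with both oracles empty, gives an adequate partial recursive test for each class in $\mathbf{Cons}^{arb}$. This test has a total $B$-recursive extension, which is still adequate. Apply Lemma 9. □

A hyperimmune-free set is not high, and a learner for arbitrary texts also works on canonical texts. Hence a hyperimmune-free PA degree gives negative answers to both questions following [12, Theorem 19]. As in [12], the superscript *can* indicates canonical texts.

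**Corollary 14** *There is a non-high set $B$ of hyperimmune-free degree with $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{arb}[B]\subseteq\mathbf{RConsPart}^{can}[B]$.*

**Theorem 15** *Let $\mathbf I$ be $\mathbf{RCons}^{arb}$ or $\mathbf{RConsPart}^{arb}$. The following conditions are equivalent.*

**(a)** *$\mathbf I[A]\subseteq\mathbf I[B]$.*

**(b)** *For every $X\le_T A$ and every r.e. set $W$, there is a $B$-recursive $Y\subseteq X\cup W$ which contains almost all elements of each recursive subset of $X\cap W$.*

*If $B$ does not have PA degree, they hold iff $B$ is high or $A\le_T B$.*

**Proof.** If $A\le_T B$, both conditions hold, with $Y=X$. If $B$ is high, both hold, with $Y=\{n:n\in W^{g(n)}\}$ for a function $g\le_T B$ dominating all recursive functions. Two cases remain.

*Case 1: $B$ is neither high nor of PA degree.* Put $A^*=A\oplus\overline A$. It suffices to show that each condition makes $A^*$ r.e. in $B$.

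For (a), apply Lemma 12 to $\mathcal E_{A^*}$. This class is in $\mathbf{RCons}^{arb}[A]$: output $e$ if data $(0,a)$ and $(1,e)$ with $a\in A^*$ have appeared, and the 0-extension otherwise.

For (b), take
$$X=A^*\times\mathbb N\times\{0,1\},\qquad W=\{(a,i,b):\varphi_i(i)=b\le1\}.$$
Call $a$ *double* if, for some $i$, both $(a,i,0)$ and $(a,i,1)$ are in $Y$. No $a\notin A^*$ is double. If $a\in A^*$, then $Y$ contains almost all members of $W$ with first component $a$. This follows from Lemma 2 applied to the complement of $Y$. If such an $a$ were not double, a finite modification of the characteristic function of $\{i:(a,i,0)\in Y\}$ would differ from $\varphi_i(i)$ at each $i\in K$. Then $B$ would have PA degree. So $A^*$ is the $B$-r.e. set of double numbers.

*Case 2: $B$ has PA degree.* Assume (b), and let $M$ be an $\mathbf I[A]$-learner for $\mathcal C$. Obtain $Y$ from
$$X=\{(w,q):M(\sigma q)\in E\text{ or }M(\sigma qp)\in E\},\qquad W=\{(w,(x,y)):\varphi_{amal(E)}(x)\downarrow\}.$$
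In $X$, only those pairs are admitted for which the data of $\sigma qp$ form a function. Choose $P\le_T B$ such that, whenever $\varphi_d(x)\downarrow$, we have $(d,x,y)\in P$ iff $\varphi_d(x)=y$.

Pass $(w,l,q)$, where $q=(x,y)$, iff one of the following holds:

- $amal(E)$ returns $y$ on $x$ within $l$ steps;
- $(w,q)\in Y$ and $(amal(E),x,y)\in P$.

This test is total. On data from $f\in\mathcal C$, consistency shows that membership in $X$ implies membership in $W$. So the answer of $P$ is correct whenever $(w,q)\in Y$, which gives (T1). For $w$ from Lemma 8, the set $\{w\}\times f$ is a recursive subset of $X\cap W$. Almost all of it lies in $Y$, and a large $l$ covers the exceptions. This gives (T2), and (a) follows from Lemma 9.

Now assume (a), and let $X$ and $W$ be given. Let $Q$ contain the pairs $(n,y)$ with $n\ge1$ such that either $y=0$, or $y\ge2$ and $n\notin X$. Let $N$ be an $\mathbf I[B]$-learner for $\mathcal D_Q$. Write $s(n)$ for the stage at which $n$ enters $W$, and regard undefined stages and running times as $\infty$. The sets
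$$P_1=\{(n,h):s(n)<\Phi_h(n)\},\qquad P_0=\{(n,h):\varphi_h(n)\downarrow,\ \Phi_h(n)\le s(n)\}$$
are r.e. and disjoint. Choose $P\le_T B$ containing $P_1$ and disjoint from $P_0$. Since $N$ is total, the following set is $B$-recursive:
$$Y=\{n\ge1:(\exists y\in\{2,\dots,n+2\})(\exists h\in\mathrm{Out}(n,y))\,[(n,h)\in P]\}.$$
If $n\in Y-X$ via $h$, then $\varphi_h(n)\downarrow$ by Lemma 10(a). As $(n,h)\notin P_0$, we get $n\in W$. Hence $Y\subseteq X\cup W$.

Let $S\subseteq X\cap W$ be recursive. Use the recursion theorem to define $f=\varphi_{f(0)}$ as follows for $n\ge1$. If $n\notin S$, let $f(n)=1$. If $n\in S$, let $f(n)$ be the least member of $\{2,\dots,n+2\}$ different from all $\varphi_h(n)$ with $h<n$ and $\Phi_h(n)\le s(n)$. Then $f\in\mathcal D_Q$ and $f\cap Q=\emptyset$. For almost all $n\in S$, Lemma 10(b) gives an index $h<n$ of $f$ in $\mathrm{Out}(n,f(n))$. By construction $(n,h)\in P_1$, so $n\in Y$. □

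The exception for PA degrees is necessary. Let $G\le_T K$ be 1-generic, and let $B$ have hyperimmune-free PA degree. Then $G\not\le_T B$, but Theorems 5(c), 11 and 13 give
$$\mathbf{RCons}^{arb}[G]\subseteq\mathbf{Cons}^{arb}[G]=\mathbf{Cons}^{arb}\subseteq\mathbf{RCons}^{arb}[B].$$

## 7 Initial Segments of the Inference Degrees

In this section, the inference degrees are those of any one of **Ex**, **TxtEx**, $\mathbf{Cons}^{arb}$ and $\mathbf{ConsPart}^{arb}$. Call $J\ge_T K$ *$K$-dominated* if every $J$-recursive function is bounded by a $K$-recursive function. By Friedberg's jump inversion [21], every $J\ge_T K$ satisfies $J\equiv_T G'$ for some 1-generic $G$.

**Theorem 16** *Let $J$ be $K$-dominated, and let $G$ be 1-generic with $G'\equiv_T J$. Then $C\mapsto C'$ induces an isomorphism from the inference degrees below that of $G$ onto the Turing degrees between $K$ and $J$.*

**Proof.** The set $K'$ computes a function dominating all $K$-recursive functions, so $K'\not\le_T J$. Thus $G$ is not high. The oracles below $G$ in the inference order are therefore the $C\sqsubseteq G$. They satisfy $C'\le_T J$, so none is high, and they are ordered by $\sqsubseteq$.

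The map preserves order by Theorem 5(a). It is onto by jump inversion and Theorem 5(c). It remains to show that $C\sqsubseteq G$ and $C'\le_T B'$ imply $C\sqsubseteq B$.

Let $V$ be a $G$-r.e. envelope of the prefixes of $C$. As in Theorem 4, write $V(\beta)$ for the part enumerated from an oracle string $\beta$. Define the r.e. sets
$$R(\rho,m)=\{\alpha:|\alpha|\ge m,\ \alpha\in V(\beta)\text{ for some extension }\beta\text{ of }\rho\}.$$
If $\rho$ is a prefix of $G$, then $R(\rho,m)$ contains almost all prefixes of $C$.

Suppose that $W_e$ is $C$-free. For some $m$, the set $V\cap W_e$ has no string of length at least $m$. The strings $\beta$ for which $V(\beta)\cap W_e$ does contain such a string then form a $G$-free r.e. set. By 1-genericity, $R(\rho,m)\cap W_e=\emptyset$ for some prefix $\rho$ of $G$.

The oracle $J$ computes $C'$, $G$ and $K$. It can therefore decide whether $W_e$ is $C$-free and, if so, find such $\rho$ and $m$. As $J$ is $K$-dominated, there is $b\le_T K$ such that the resulting set $R(\rho,m)$ has an index at most $b(e)$.

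If $W_e$ is $C$-free, let $R_e$ be the union of all $W_i$ with $i\le b(e)$ and $W_i\cap W_e=\emptyset$. Otherwise let $R_e$ contain all strings. Each $R_e$ contains almost all prefixes of $C$, and each $C$-free $W_e$ is disjoint from $R_e$. An r.e. index of $R_e$ is computable from $C'$. It is thus the limit of a $B$-recursive sequence $j(e,0),j(e,1),\dots$.

Let $R_{e,k}$ enumerate $W_{j(e,k)}$, and also all strings if $j(e,s)\ne j(e,k)$ for some $s>k$. These sets are uniformly $B$-r.e. Each is either $R_e$ or the set of all strings, and it is $R_e$ for large $k$. Theorem 4(c) gives $C\sqsubseteq B$. □

The next lemma combines Lachlan's initial segment theorem [18] with the domination argument of Miller and Martin [20], relative to $K$. The methods are theirs. A proof is included because both properties are needed together.

**Lemma 17** *For every finite distributive lattice, there is a $K$-dominated $J$ such that the Turing degrees between $K$ and $J$ form that lattice.*

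**Proof.** All computations in this proof have access to $K$. Represent the lattice by the downward closed subsets of a finite partial order $P$, which we may assume nonempty. Assign *types* in $P$ to the natural numbers cyclically. For a set $X$ and a downward closed $D\subseteq P$, let $X_D$ consist of the elements of $X$ with type in $D$.

A *condition* is a map on Cantor space of the form
$$F(Z)=u_0^{Z(0)}u_1^{Z(1)}\cdots,$$
where the blocks $u_n^0$ and $u_n^1$ are computable from $n$ and have equal length. If $n$ has type $p$, we require that these blocks, in their place in $F(Z)$, differ at some position of type $p$ and only at positions of type $\ge p$. It follows that $F(Z)_D\equiv_T Z_D$ for each $D$.

Conditions are closed under composition, and $F\circ F'$ is called a refinement of $F$. Any prefix $\zeta$ of the argument can be fixed: pad $\zeta$ to a length divisible by $|P|$ and use $F'(Z)=\zeta Z$. Starting from the identity, we meet the following requirements by successive refinements, writing $X=F(Z)$.

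*Separation.* Given $D\not\subseteq D'$ and a functional $\Psi$, ensure $\Psi(X_{D'})\ne X_D$. Choose $n$ with type in $D-D'$. Changing $Z(n)$ changes $X_D$ at some position $m$ and leaves $X_{D'}$ unchanged. If $\Psi(X_{D'})(m)$ converges for some $Z$, choose $Z(n)$ to make it wrong and fix a sufficiently long prefix. Otherwise the requirement already holds.

*Domination.* Given $\Psi$, write $\Gamma(Z)=\Psi(F(Z))$. If some prefix forces divergence at some argument, fix it, and nothing more is needed for $\Psi$. Otherwise refine by blocks which differ in one position and end in a common string. Choose the common string of the $n$-th pair by treating all values of $Z(0),\dots,Z(n)$ in turn, so that $\Gamma$ converges on $n$ in every case. After this refinement, $\Gamma(Z)$ is total for all $Z$. By compactness, these functions have a common computable bound.

*Classification.* Continue with this total $\Gamma$. Call a type $p$ *inert above* $\zeta$ if $\Gamma$ agrees on any two sets extending $\zeta$ which differ only at positions of type $\ge p$. Choose $\zeta$ with the largest number of inert types, and let $D$ be the set of the other types. Then $D$ is downward closed, and no member of $D$ is inert above any extension of $\zeta$. Changing one type at a time shows that, above $\zeta$, the function $\Gamma(Z)$ depends only on $Z_D$. Hence it is computable from $Z_D$.

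Construct $F'$ with all values extending $\zeta$. For $n$ of type $p$, begin with blocks $u^0,u^1$ differing at one position of type $p$. If $p\in D$, treat each possible concatenation $\nu$ of earlier blocks in turn. As $p$ is not inert above $\nu u^0$, there are an argument $x$ and strings $v,v'$ of equal length, differing only at positions of type $\ge p$, such that
$$\Gamma(\nu u^0v)(x)\downarrow\ne\Gamma(\nu u^0v')(x)\downarrow.$$
By totality we may take them so long that $\Gamma(\nu u^1v)(x)$ converges. Append $v$ to $u^1$. Append $v$ or $v'$ to $u^0$ so that the two computations at $x$ disagree.

Now $Z_D$ is computable from $\Gamma(F'(Z))$, bit by bit. To find $Z(n)$ for $n$ of type in $D$, replace the earlier bits of type outside $D$ by 0. This does not change $\Gamma(F'(Z))$, and it determines a concatenation $\nu$. The disagreement arranged for $\nu$ reveals $Z(n)$. Thus $\Psi(X)\equiv_T X_D$ on the range of $F\circ F'$.

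Finally, the ranges of the successive conditions are nested, nonempty and compact. Take $X$ in their intersection and put $J=K\oplus X$. Then $J$ is $K$-dominated, and $D\mapsto K\oplus X_D$ gives the required isomorphism. □

**Corollary 18** *Every finite distributive lattice is isomorphic to an initial segment of the inference degrees. In particular, there are minimal inference degrees. The first-order theory of the partial order of inference degrees is undecidable.*

**Proof.** The first two claims follow from Theorem 16 and Lemma 17. By Ershov and Taitslin [6], no recursive set of sentences in the language of partial orders contains all logically valid sentences and consists only of sentences true in all finite distributive lattices. The sentences true in every principal initial segment of the inference degrees form a set with both properties. This set would be recursive if the theory were decidable. □

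## 8 Conclusion

The relation $\sqsubseteq$ describes the inference degrees of language learning from text. After the high oracles are merged into one greatest degree, it also describes those of explanatory learning, consistent learning and consistent partial identification of functions from arbitrary texts (Theorems 6 and 11). The description applies to all oracles. It is precise enough to determine whole initial segments and to prove undecidability (Theorem 16 and Corollary 18).

Requiring consistent learners to be total leads to a different order, in which PA degrees play a special role (Theorems 13 and 15).

Consistent learning from canonical texts is not covered by these characterizations, since Lemma 8 depends on the freedom to order the data. For **Bc**, Theorem 7 leaves the case of DNR oracles open.

**Open Problem 19** **(a)** *When does $\mathbf{ConsPart}^{can}[A]\subseteq\mathbf{ConsPart}^{can}[B]$ hold for $B$ of hyperimmune-free degree?*

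**(b)** *Do any two **Ex**-degrees have a least upper bound?*
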